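# A Short Proof of the Characterizations of Strong Regularity in Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun proved that ten conditions are equivalent at a locally optimal solution of a nonlinear semidefinite program satisfying Robinson's constraint qualification. They include the strong second order sufficient condition with constraint nondegeneracy, the nonsingularity of Clarke's Jacobian of the Karush-Kuhn-Tucker (KKT) system, and strong regularity. We give a short proof of the whole theorem. Up to fixed invertible factors, the generalized Jacobians are self-adjoint operators lying between two extreme ones, and these two are joined by a finite chain of limiting Jacobians with rank one steps. The argument also shows that seven of the ten conditions are equivalent at every KKT point.

*Key words:* nonlinear semidefinite programming; strong regularity; strong stability; generalized Jacobian; inertia.

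*MSC Subject Classification:* Primary: 90C31, 90C22; Secondary: 49J52.

## 1. Introduction

We study the nonlinear semidefinite program

$$
(NLSDP)\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad G(x):=(h(x),g(x))\in K:=\{0\}\times\mathcal S^p_+ .
$$

Here $X$ is a Euclidean space, $\mathcal S^p$ is the space of real symmetric $p\times p$ matrices with the trace inner product, and $\mathcal S^p_+$ is its positive semidefinite cone. The maps $f:X\to\mathbb R$ and $G:X\to Y:=\mathbb R^m\times\mathcal S^p$ are of class $\mathcal C^2$. Put $L(x,\mu):=f(x)+\langle\mu,G(x)\rangle$, and write $\mathcal T_K$ and $\mathcal N_K$ for the tangent and normal cones. A pair $(x,\mu)$ is a *KKT point*, with *stationary point* $x$ and *multiplier* $\mu$, if

$$
\nabla_xL(x,\mu)=0,\qquad \mu\in\mathcal N_K(G(x)). \tag{1}
$$

Robinson's constraint qualification (CQ) at a feasible point $x$ is the condition $G'(x)X+\mathcal T_K(G(x))=Y$. Its polar form is

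$$
\ker G'(x)^*\cap\mathcal N_K(G(x))=\{0\}. \tag{2}
$$

The stability theory of (1) for conventional nonlinear programming goes back to Robinson [18] and Kojima [10]. Sun [21, Theorem 4.1] extended it to $(NLSDP)$ by proving ten conditions equivalent at a local minimizer satisfying Robinson's CQ. His proof draws on three bodies of work:

- no-gap second order conditions, based on second order tangent sets and cone reducibility;
- the characterizations of strong regularity and strong stability in Bonnans and Shapiro [1, Theorems 5.24 and 5.35];
- the semismoothness of the projector onto $\mathcal S^p_+$ (Sun and Sun [22]) and the inverse function theorems for semismooth maps of Gowda [7] and Pang et al. [17].

Later authors recovered or extended parts of the theorem by means of coderivatives (Mordukhovich et al. [15], Chen et al. [3]), second subderivatives (Tang and Wang [23], Mordukhovich et al. [16]), and quadratic bundles (Gfrerer and Outrata [6]). Ma and Sun [12] used degree theory to identify strong regularity with the Aubin property. These papers treat wider classes of problems or further properties, which we do not consider.

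Our purpose is to prove all of Sun's theorem without any of these theories. In the variables $(x,G(x)+\mu)$, and after a change of sign, the generalized Jacobians of the KKT map become self-adjoint operators that lie between two extreme ones in the Löwner order. We join the two by a chain of limiting Jacobians in which each step has rank one. If the determinants along the chain are nonzero and have one sign, then the two ends have the same inertia, and every operator between them is nonsingular. This settles seven of the ten conditions. The remaining three lie on a single cycle of implications, and the only optimality theory this cycle needs beyond (1) is the classical second order condition for equality constraints.

Several ingredients are known. Determinant signs and inertia were used for polyhedral constraints by Kojima [10], Jongen et al. [9], and Robinson [19]. Matsumoto [14] gave an algebraic criterion for strong stability in $(NLSDP)$ under additional regularity assumptions. The two extreme Jacobians appear in Chan and Sun [2] and Feng et al. [5]. The computation in Proposition 3.2 and the perturbation in Lemma 4.4 are Sun's. To our knowledge, the rank one chain and its use for $(NLSDP)$ are new.

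Besides linear algebra, calculus, and the contraction principle, we use the following classical results. A map is a *locally Lipschitz homeomorphism* near a point if it is injective and Lipschitz on an open neighborhood of the point and has a Lipschitz inverse there. The image of that neighborhood is open, by invariance of domain. For a locally Lipschitz map $\Psi$, the set $\partial_B\Psi(z)$ consists of all limits of derivatives $\Psi'(z^k)$ with $z^k\to z$, and *Clarke's Jacobian* $\partial\Psi(z)$ is its convex hull.

- **(T1)** If every element of $\partial\Psi(z)$ is nonsingular, then $\Psi$ is a locally Lipschitz homeomorphism near $z$ (Clarke [4]).
- **(T2)** Let $\Psi$ be a continuous injection of a closed ball $\mathbb B$ into its ambient space. The Brouwer degree $\deg(\Psi,\operatorname{int}\mathbb B,\Psi(z))$ is the same for all $z\in\operatorname{int}\mathbb B$. It equals $\operatorname{sgn}\det\Psi'(z)$ whenever $\Psi'(z)$ exists and is nonsingular (see Lloyd [11]).
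- **(T3)** A local minimizer satisfying (2) is a stationary point (see [1, Theorem 3.9]).
- **(T4)** At a local minimizer of a $\mathcal C^2$ equality constrained problem whose constraint derivative is onto, the multiplier is unique, and the Hessian of the Lagrangian is positive semidefinite on the kernel of that derivative.

Section 2 constructs the chain. Section 3 introduces the self-adjoint operators and relates them to the strong second order sufficient condition and constraint nondegeneracy. Section 4 proves the theorem, and Section 5 contains closing comments.

## 2. Jacobians of the Metric Projector

Let $\Pi$ be the metric projector onto $\mathcal S^p_+$. Thus $\Pi(S)=(S+|S|)/2$, where $|S|:=(S^2)^{1/2}$. The map $\Pi$ is nonexpansive and is the gradient of the convex function $\frac12\|\Pi(\cdot)\|^2$. Hence, wherever it is differentiable,

$$
\Pi'(S)\ \text{is self-adjoint and}\ \ 0\preceq\Pi'(S)\preceq I. \tag{3}
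$$

It is differentiable at every nonsingular $S$, because the square root is smooth on positive definite matrices.

Fix $A=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Let $\alpha$, $\beta$, $\gamma$ be the sets of indices $i$ with $\lambda_i>0$, $\lambda_i=0$, $\lambda_i<0$, respectively. For $(s,t)\ne(0,0)$, set

$$
\omega(s,t):=\frac{\max\{s,0\}+\max\{t,0\}}{|s|+|t|}.
$$

Define two operators on $\mathcal S^p$. The operator $V_0$ multiplies the $(i,j)$ entry by $\omega(\lambda_i,\lambda_j)$ if $(i,j)\notin\beta\times\beta$, and by $0$ otherwise. The operator $E$ is the orthogonal projector that keeps only the $\beta\times\beta$ block. Put $V_1:=V_0+E$ and

$$
\mathcal V:=\{V_0+Q:\ Q=Q^*=EQE,\ \ 0\preceq Q\preceq E\}.
$$

This set is compact and convex, and every $V\in\mathcal V$ satisfies $V_0\preceq V\preceq V_1$.

The following formula is due to Sun and Sun [22]. We include its proof.

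**Lemma 2.1** *The directional derivative $\Theta:=\Pi'(A;\cdot)$ exists, and $\Theta(Z)=V_0Z+\Pi(EZ)$.*

**Proof.** The matrices $C_t:=(|A+tZ|-|A|)/t$, $t>0$, are bounded. Squaring $|A|+tC_t=|A+tZ|$ gives

$$
|A|C_t+C_t|A|+tC_t^2=AZ+ZA+tZ^2. \tag{4}
$$

Let $C$ be a cluster point of $C_t$ as $t\downarrow0$. Then $(|\lambda_i|+|\lambda_j|)C_{ij}=(\lambda_i+\lambda_j)Z_{ij}$. This determines $C$ outside $\beta\times\beta$, and in particular $C_{\beta\alpha}=Z_{\beta\alpha}$ and $C_{\beta\gamma}=-Z_{\beta\gamma}$.

The $\beta\times\beta$ block of (4) gives $(C^2)_{\beta\beta}=(Z^2)_{\beta\beta}$, and therefore $(C_{\beta\beta})^2=(Z_{\beta\beta})^2$. Since $(C_t)_{\beta\beta}=|A+tZ|_{\beta\beta}/t\succeq0$, we get $C_{\beta\beta}=|Z_{\beta\beta}|$. Thus $C$ is unique, and $\Theta(Z)=(Z+C)/2$ has the stated form. □

Complete descriptions of the generalized Jacobians of $\Pi$ are given by Pang et al. [17] and Malick and Sendov [13]. We need only an outer bound and finitely many elements.

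Number the indices in $\beta$ as $1,\dots,b$. List the $N:=b(b+1)/2$ positions $(k,l)$, $1\le k\le l\le b$, in lexicographic order. Let $U_r$ be the sum of $V_0$ and the projector that keeps the first $r$ positions and their transposes. Then

$$
U_0=V_0,\qquad U_N=V_1,\qquad \operatorname{rank}(U_r-U_{r-1})=1\quad(1\le r\le N).
$$

For example, when $b=2$ these operators multiply the $\beta\times\beta$ block entrywise by

$$
\begin{bmatrix}0&0\\0&0\end{bmatrix},\quad
\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
\begin{bmatrix}1&1\\1&0\end{bmatrix},\quad
\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$

**Proposition 2.1** *Each of the sets $\partial_B\Pi(A)$ and $\partial_B\Theta(0)$ contains $U_0,\dots,U_N$ and is contained in $\mathcal V$.*

**Proof.** Suppose that $V=\Pi'(S)$ exists. Differentiating $(2\Pi(S)-S)^2=S^2$ gives

$$
|S|\,(VZ)+(VZ)\,|S|=\Pi(S)Z+Z\,\Pi(S)\qquad\forall\,Z\in\mathcal S^p. \tag{5}
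$$

By continuity, (5) holds with $S=A$ for every $V\in\partial_B\Pi(A)$. Read entrywise, it says that $(I-E)V=V_0$. By (3), $V$ is self-adjoint with $0\preceq V\preceq I$. Hence $V=V_0+EVE\in\mathcal V$. The inclusion $\partial_B\Theta(0)\subseteq\mathcal V$ follows from Lemma 2.1 and from (3) for matrices of order $b$.

If $S=\operatorname{diag}(s_i)$ is nonsingular, (5) shows that $\Pi'(S)$ multiplies the $(i,j)$ entry by $\omega(s_i,s_j)$. Let $(k,l)$ be the $r$th position. For $t>0$, let $D_t$ be the diagonal matrix that vanishes outside $\beta\times\beta$ and has there the diagonal

$$
(d_1,\dots,d_b)=(\underbrace{t,\dots,t}_{k-1},\ t^3,\ \underbrace{-t^4,\dots,-t^4}_{l-k},\ \underbrace{-t^2,\dots,-t^2}_{b-l}).
$$

For $r=0$, take all $d_i=-t$ instead.

Let $i\le j$ in $\beta$ and let $t\downarrow0$. For $r\ge1$, the number $\omega(d_i,d_j)$ tends to $1$ if $i<k$, or if $i=k$ and $j\le l$. In all other cases it tends to $0$. Outside $\beta\times\beta$, the function $\omega$ is continuous at $(\lambda_i,\lambda_j)$. Therefore $\Pi'(A+D_t)\to U_r$ and, by Lemma 2.1, $\Theta'(D_t)\to U_r$. Since $D_t\to0$, the proof is complete. □

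## 3. Second Order Condition, Constraint Nondegeneracy, and Inertia

From now on, $\bar z=(\bar x,\bar\mu)$ is a KKT point, with $\bar\mu=(\bar\zeta,\bar\Gamma)$. Write

$$
H:=\nabla^2_{xx}L(\bar x,\bar\mu),\qquad B:=G'(\bar x),\qquad A:=g(\bar x)+\bar\Gamma .
$$

Replacing $g$ by $P^TgP$ with $P$ orthogonal affects none of the conditions studied below. We may thus assume that $A$ is diagonal and use the notation of Section 2. By complementarity,

$$
g(\bar x)=\operatorname{diag}(\Lambda_\alpha,0,0),\qquad\bar\Gamma=\operatorname{diag}(0,0,\Lambda_\gamma),
$$

where $\Lambda_\alpha$ and $\Lambda_\gamma$ are the corresponding blocks of $A$. We extend $\Pi$, $\Theta$, $E$, and the elements of $\mathcal V$ to $Y$ by the rule $V(\zeta,Z):=(0,VZ)$. Then $\Pi$ is the metric projector onto $K$.

The point $\bar x$ is *constraint nondegenerate* if $BX+\operatorname{lin}\mathcal T_K(G(\bar x))=Y$, where lin denotes the lineality space. With $\kappa:=\beta\cup\gamma$, we have $\mathcal T_K(G(\bar x))=\{0\}\times\{D:D_{\kappa\kappa}\succeq0\}$. Its lineality space is $\{0\}\times\{D:D_{\kappa\kappa}=0\}$, which is the range of $V_0$. So constraint nondegeneracy is equivalent to

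$$
\ker B^*\cap\ker V_0=\{0\}. \tag{6}
$$

Since $\mathcal N_K(G(\bar x))\subseteq\ker V_0$, condition (6) implies Robinson's CQ and the uniqueness of the multiplier.

The *strong second order sufficient condition* of Sun [21, Definition 3.2] involves a supremum over all multipliers. In the theorem it occurs only together with constraint nondegeneracy. The multiplier is then unique, and the condition reads

$$
q(d)>0\qquad\forall\,d\in\operatorname{app}(\bar\mu)\setminus\{0\}. \tag{7}
$$

Here, with $D:=g'(\bar x)d$ and with $\dagger$ denoting the Moore-Penrose inverse,

$$
\operatorname{app}(\bar\mu):=\{d:\ h'(\bar x)d=0,\ D_{\beta\gamma}=0,\ D_{\gamma\gamma}=0\},
$$

$$
q(d):=\langle d,Hd\rangle-2\langle\bar\Gamma,D\,g(\bar x)^\dagger D\rangle
=\langle d,Hd\rangle-2\sum_{i\in\alpha,\,j\in\gamma}\frac{\lambda_j}{\lambda_i}D_{ij}^2 .
$$

For $V\in\mathcal V$, define the self-adjoint operator

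$$
M(V):=\begin{bmatrix}H-B^*B&B^*\\ B&-V\end{bmatrix}
$$

on $X\times Y$. It is affine and decreasing in $V$, so that

$$
M(V_1)\preceq M(V)\preceq M(V_0)\qquad\forall\,V\in\mathcal V. \tag{8}
$$

The next proposition is the key step of the proof.

**Proposition 3.1** *The following statements are equivalent.*

**(M1)** *$M(V)$ is nonsingular for every $V\in\mathcal V$.*

**(M2)** *The numbers $\det M(U_0),\dots,\det M(U_N)$ are nonzero and have the same sign.*

**(M3)** *$M(V_0)$ and $M(V_1)$ are nonsingular and have the same number of positive eigenvalues.*

**Proof.** "(M1) ⟹ (M2)" The set $\mathcal V$ is connected.

"(M2) ⟹ (M3)" Since $U_r-U_{r-1}$ has rank one, $\det M(V)$ is an affine function of $V$ on the segment $[U_{r-1},U_r]$. It has the same sign at both ends, so it does not vanish on the segment. Hence no eigenvalue of $M(V)$ passes through zero as $V$ moves from $V_0$ to $V_1$ along these segments.

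"(M3) ⟹ (M1)" By (8) and the min-max principle, the $j$th largest eigenvalue of $M(V)$ lies between the $j$th largest eigenvalues of $M(V_1)$ and $M(V_0)$. These two are both positive or both negative. □

The second half of the next proof is the computation of Sun [21, Propositions 2.3 and 3.2], written in the present variables.

**Proposition 3.2** *Condition* (M1) *implies* (6). *Conditions* (6) *and* (7) *together imply* (M1).

**Proof.** If $B^*y=0$ and $V_0y=0$, then $M(V_0)(0,y)=0$. This proves the first assertion.

Assume (6) and (7). Let $V=V_0+Q\in\mathcal V$ and $M(V)(d,y)=0$, that is,

$$
Hd+B^*(y-Bd)=0,\qquad Bd=Vy .
$$

Write $y=(\zeta,Z)$ and $D=g'(\bar x)d$. The second equation gives $h'(\bar x)d=0$ and $D=VZ$, so $d\in\operatorname{app}(\bar\mu)$. The first equation then gives

$$
\langle d,Hd\rangle+\langle D,Z-D\rangle=0 .
$$

We evaluate $\langle D,Z-D\rangle$ by blocks. On the $\alpha\alpha$ and $\alpha\beta$ blocks $Z-D=0$, and on the $\beta\gamma$ and $\gamma\gamma$ blocks $D=0$. The $\beta\beta$ block contributes $\langle QZ,Z-QZ\rangle$, which is nonnegative because $0\preceq Q\preceq I$. For $i\in\alpha$ and $j\in\gamma$, we have $Z_{ij}-D_{ij}=-(\lambda_j/\lambda_i)D_{ij}$.

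Hence $q(d)\le0$, and $d=0$ by (7). It follows that $B^*y=0$ and $V_0y=(I-E)Vy=0$, so $y=0$ by (6). □

## 4. Equivalent Conditions

The relation $\mu\in\mathcal N_K(w)$ is equivalent to $\Pi(w+\mu)=w$. So the KKT points are the zeros of the map $F$ below. We also need its partial linearization $\widehat F$, in which $\widehat G(x):=G(\bar x)+B(x-\bar x)$, and its directional derivative $\Phi:=F'(\bar z;\cdot)$:

$$
\begin{aligned}
F(x,\mu)&:=\big(\nabla_xL(x,\mu),\ \ \Pi(G(x)+\mu)-G(x)\big),\\
\widehat F(x,\mu)&:=\big(H(x-\bar x)+B^*(\mu-\bar\mu),\ \ \Pi(\widehat G(x)+\mu)-\widehat G(x)\big),\\
\Phi(d,\eta)&=\big(Hd+B^*\eta,\ \ \Theta(Bd+\eta)-Bd\big).
\end{aligned}
$$

One argument handles all three maps. We write $\operatorname{ind}(\Psi,z_0)$ for the Brouwer index of $\Psi$ at an isolated zero $z_0$.

**Proposition 4.1** *Let $(\Psi,z_0)$ be one of $(F,\bar z)$, $(\widehat F,\bar z)$, $(\Phi,0)$. Each of the following statements is equivalent to* (M1).

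(i) *Every element of $\partial\Psi(z_0)$ is nonsingular.*

(ii) *$\Psi$ is a locally Lipschitz homeomorphism near $z_0$.*

(iii) *$\operatorname{sgn}\det J=\operatorname{ind}(\Psi,z_0)=\pm1$ for every $J\in\partial_B\Psi(z_0)$.*

**Proof.** Replace the second variable by $y=G(x)+\mu$, $y=\widehat G(x)+\mu$, or $y=Bd+\eta$, respectively. This change of variables is a $\mathcal C^1$ diffeomorphism. It turns $\Psi$ into the sum of a $\mathcal C^1$ map and $(0,\Pi(y))$, or $(0,\Theta(y))$ in the third case. Consequently, $\partial_B\Psi(z_0)$ consists of the operators

$$
J(V):=\begin{bmatrix}H&B^*\\ VB-B&V\end{bmatrix}
=\begin{bmatrix}I&0\\0&-I\end{bmatrix}M(V)\begin{bmatrix}I&0\\B&I\end{bmatrix}, \tag{9}
$$

where $V$ ranges over $\partial_B\Pi(A)$, or over $\partial_B\Theta(0)$ in the third case. Since $J(\cdot)$ is affine and $\mathcal V$ is convex, Proposition 2.1 yields

$$
\{J(U_0),\dots,J(U_N)\}\subseteq\partial_B\Psi(z_0)\subseteq\partial\Psi(z_0)\subseteq J(\mathcal V). \tag{10}
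$$

Thus (M1) implies (i), and (i) implies (ii) by (T1).

Assume (ii). There is $c>0$ such that $\|\Psi(z)-\Psi(z')\|\ge c\|z-z'\|$ on a closed ball centered at $z_0$. At each interior point $z$ where $\Psi$ is differentiable, we have $\|\Psi'(z)v\|\ge c\|v\|$ for all $v$. By (T2), $\operatorname{sgn}\det\Psi'(z)=\operatorname{ind}(\Psi,z_0)$. The lower bound passes to limits of such derivatives, and therefore so does the sign. This proves (iii).

Finally, (iii) implies (M2) by (9) and (10), and (M2) implies (M1) by Proposition 3.1. □

Let $K^\circ$ be the polar cone of $K$. System (1) is the generalized equation

$$
0\in\big(\nabla_xL(x,\mu),\,-G(x)\big)+\mathcal N_{X\times K^\circ}(x,\mu). \tag{11}
$$

Following Robinson [18], its solution $\bar z$ is called *strongly regular* if, for $\delta=(\delta_1,\delta_2)$ near $0$, the linearized system

$$
\delta_1=H(x-\bar x)+B^*(\mu-\bar\mu),\qquad \delta_2+\widehat G(x)\in\mathcal N_{K^\circ}(\mu) \tag{12}
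$$

has exactly one solution in a fixed neighborhood of $\bar z$, and this solution is Lipschitz in $\delta$.

**Lemma 4.1** *The point $\bar z$ is strongly regular if and only if $\widehat F$ is a locally Lipschitz homeomorphism near $\bar z$.*

**Proof.** The inclusion in (12) means $\mu\in\mathcal N_K(\widehat G(x)+\delta_2)$. Hence (12) is equivalent to

$$
\widehat F(x,\mu+\delta_2)=(\delta_1+B^*\delta_2,\ \delta_2).
$$

The map $\delta\mapsto(\delta_1+B^*\delta_2,\delta_2)$ is a linear isomorphism, and the shift of $\mu$ by $\delta_2$ is Lipschitz in $\delta$ and vanishes at $\delta=0$. So the solution map of (12) has a single-valued Lipschitz localization at $(0,\bar z)$ if and only if $\widehat F^{-1}$ has one. □

The two remaining notions are taken from Bonnans and Shapiro [1, Definitions 5.16 and 5.33]. A *$\mathcal C^2$-smooth parameterization* is a pair of $\mathcal C^2$ maps $f(x,u)$, $G(x,u)$, with $u$ in a Banach space, that reduce to $f$, $G$ at some $u=\bar u$. Let $(P_u)$ be the problem of minimizing $f(x,u)$ subject to $G(x,u)\in K$.

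- The point $\bar x$ is *strongly stable* if, for every such parameterization, there are neighborhoods $\mathcal X$ of $\bar x$ and $\mathcal U$ of $\bar u$ such that $(P_u)$ has exactly one stationary point $x(u)$ in $\mathcal X$ for each $u\in\mathcal U$, and $x(\cdot)$ is continuous.
- The *uniform second order growth condition* holds at $\bar x$ if, for every such parameterization, there are $c>0$ and neighborhoods $\mathcal X$ of $\bar x$ and $\mathcal U$ of $\bar u$ such that, for every $u\in\mathcal U$ and every stationary point $a\in\mathcal X$ of $(P_u)$,

$$
f(x,u)\ge f(a,u)+c\|x-a\|^2\qquad\text{whenever } x\in\mathcal X,\ G(x,u)\in K. \tag{13}
$$

The next lemma uses the contraction argument of Robinson [18].

**Lemma 4.2** *If* (M1) *holds, then $\bar x$ is strongly stable.*

**Proof.** Fix a parameterization, with Lagrangian $L(x,\mu,u)$. For $w=(x,y)$, put

$$
\Psi_u(w):=\big(\nabla_xL(x,y-G(x,u),u),\ \ \Pi(y)-G(x,u)\big).
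$$

The zeros of $\Psi_u$ are the pairs $(x,G(x,u)+\mu)$ for which $(x,\mu)$ is a KKT point of $(P_u)$. The map $\Psi_{\bar u}$ is $F$ in the variables $(x,y)$. By Proposition 4.1, it is a locally Lipschitz homeomorphism near $\bar w:=(\bar x,G(\bar x)+\bar\mu)$. Let $\psi$ be its local inverse, and let $\mathbb B$ be a closed ball centered at $\bar w$ in the range of $\psi$.

The projector cancels in $R_u:=\Psi_u-\Psi_{\bar u}$. Thus $R_u$ is of class $\mathcal C^1$, and both $R_u$ and $R_u'$ tend to zero uniformly on $\mathbb B$ as $u\to\bar u$. For $u$ near $\bar u$, the map $w\mapsto\psi(-R_u(w))$ is therefore a contraction of $\mathbb B$ into itself with constant $1/2$. Its fixed point $(x(u),y(u))$ is the only zero of $\Psi_u$ in $\mathbb B$, and it is continuous in $u$.

It remains to exclude stationary points near $\bar x$ with distant multipliers. Let $(x^k,\mu^k)$ be KKT points of $(P_{u^k})$ with $(x^k,u^k)\to(\bar x,\bar u)$. By Proposition 3.2, condition (6) holds. If $\{\mu^k\}$ were unbounded, some subsequence of $\mu^k/\|\mu^k\|$ would converge to a unit vector in $\ker B^*\cap\mathcal N_K(G(\bar x))$, contrary to (6). Every cluster point of $\{\mu^k\}$ is a multiplier at $\bar x$, so $\mu^k\to\bar\mu$.

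Hence there are neighborhoods $\mathcal X$ of $\bar x$ and $\mathcal U$ of $\bar u$ such that every KKT point of $(P_u)$ with $x\in\mathcal X$ and $u\in\mathcal U$ gives a zero of $\Psi_u$ in $\mathbb B$. Shrinking $\mathcal U$ so that $x(u)\in\mathcal X$ finishes the proof. □

Local optimality is needed only in the following lemma. The idea of subtracting a small quadratic is standard; compare [1, Section 5.1].

**Lemma 4.3** *Let $\bar x$ be a local minimizer satisfying Robinson's CQ. If $\bar x$ is strongly stable, then the uniform second order growth condition holds at $\bar x$.*

**Proof.** Given a parameterization, enlarge the parameter to $v=(u,c,a)$, where $c\in\mathbb R$ and $a\in X$, and consider

$$
(P_v)\qquad\min\ f_v(x):=f(x,u)-c\|x-a\|^2\quad\text{s.t.}\quad G(x,u)\in K .
$$

The reference value is $\bar v=(\bar u,0,\bar x)$. Strong stability provides a continuous map $x(v)$ of locally unique stationary points, with $x(\bar v)=\bar x$.

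Since the graph of $\mathcal N_K$ is closed, (2) persists under small changes of $(x,u)$. By (T3), we can choose a closed ball $\mathbb B$ centered at $\bar x$ such that, for $v$ near $\bar v$, any local minimizer of $(P_v)$ lying in $\mathbb B$ equals $x(v)$. We may also assume that $\bar x$ minimizes $f$ over the feasible points of a neighborhood of $\mathbb B$. Then $\bar x$ is the only minimizer of $f$ over the feasible points of $\mathbb B$, because any other would be a local minimizer.

For $v$ near $\bar v$, the feasible points of $(P_v)$ in $\mathbb B$ form a compact set containing $x(v)$. Let $m(v)$ be any minimizer of $f_v$ over this set. As $v\to\bar v$, we have $f_v(m(v))\le f_v(x(v))\to f(\bar x)$, so $\bar x$ is the only cluster point of $m(v)$. Thus, for $v$ near $\bar v$, the point $m(v)$ is interior to $\mathbb B$. It is then a local minimizer, and so it equals $x(v)$.

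Fix $c>0$ and neighborhoods $\mathcal X\subseteq\mathbb B$ of $\bar x$ and $\mathcal U$ of $\bar u$ so small that all this applies to every $v\in\mathcal U\times\{c\}\times\mathcal X$. Let $u\in\mathcal U$, and let $a\in\mathcal X$ be a stationary point of $(P_u)$. The added quadratic has zero gradient at $a$, so $a$ is also stationary for $(P_v)$ with $v=(u,c,a)$. Hence $a=x(v)=m(v)$, which gives (13). □

In the last lemma we shift the constraint as in Sun [21, Lemma 4.1], and then pass to an equality constrained problem. The use of a Schur complement for this purpose is classical; see [1, 20], and Jarre [8] for an elementary treatment of second order conditions.

**Lemma 4.4** *If $\bar x$ is constraint nondegenerate and the uniform second order growth condition holds at $\bar x$, then* (7) *holds.*

**Proof.** Let $I_\beta$ be the diagonal matrix with entries $1$ on $\beta$ and $0$ elsewhere. Replace $g$ by $g+\tau I_\beta$, with parameter $\tau$. For $\tau\ge0$, the pair $(\bar x,\bar\mu)$ remains a KKT point. By (13), there are $\tau,c>0$ such that $\bar x$ locally minimizes $f(x)-c\|x-\bar x\|^2$ subject to $h(x)=0$ and $g(x)+\tau I_\beta\succeq0$.

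Put $\sigma:=\alpha\cup\beta$. The block $R(x):=(g(x)+\tau I_\beta)_{\sigma\sigma}$ is positive definite near $\bar x$. Consider the Schur complement

$$
s(x):=g_{\gamma\gamma}(x)-g_{\gamma\sigma}(x)R(x)^{-1}g_{\sigma\gamma}(x).
$$

We have $s(\bar x)=0$, and near $\bar x$ the equation $s(x)=0$ implies $g(x)+\tau I_\beta\succeq0$. So $\bar x$ also locally minimizes the same function subject to $h(x)=0$ and $s(x)=0$.

Since $g_{\sigma\gamma}(\bar x)=0$, the derivative of $(h,s)$ at $\bar x$ is $d\mapsto(h'(\bar x)d,D_{\gamma\gamma})$, where $D=g'(\bar x)d$. It is onto by constraint nondegeneracy, and its kernel contains $\operatorname{app}(\bar\mu)$. The Lagrangian with multiplier $(\bar\zeta,\Lambda_\gamma)$ is

$$
L(x,\bar\mu)-c\|x-\bar x\|^2-\big\langle\Lambda_\gamma,\ g_{\gamma\sigma}(x)R(x)^{-1}g_{\sigma\gamma}(x)\big\rangle ,
$$

and its gradient vanishes at $\bar x$. For $d\in\operatorname{app}(\bar\mu)$ we have $D_{\beta\gamma}=0$, so (T4) gives

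$$
0\le\langle d,Hd\rangle-2c\|d\|^2-2\langle\Lambda_\gamma,D_{\gamma\alpha}\Lambda_\alpha^{-1}D_{\alpha\gamma}\rangle=q(d)-2c\|d\|^2 .
$$

This proves (7). □

We can now prove Sun's theorem. The labels are those of [21, Theorem 4.1].

**Theorem 4.1** *Let $\bar x$ be a locally optimal solution of $(NLSDP)$ at which Robinson's CQ holds, and let $\bar z=(\bar x,\bar\mu)$ be a KKT point. The following statements are equivalent.*

(a) *$\bar x$ is constraint nondegenerate and satisfies the strong second order sufficient condition.*

(b) *Every element of $\partial F(\bar z)$ is nonsingular.*

(c) *$\bar z$ is a strongly regular solution of* (11).

(d) *$\bar x$ is constraint nondegenerate and satisfies the uniform second order growth condition.*

(e) *$\bar x$ is constraint nondegenerate and strongly stable.*

(f) *$F$ is a locally Lipschitz homeomorphism near $\bar z$.*

(g) *$\operatorname{sgn}\det J=\operatorname{ind}(F,\bar z)=\pm1$ for every $J\in\partial_BF(\bar z)$.*

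(h) *$\Phi$ is a globally Lipschitz homeomorphism.*

(i) *$\operatorname{sgn}\det J=\operatorname{ind}(\Phi,0)=\pm1$ for every $J\in\partial_B\Phi(0)$.*

(j) *Every element of $\partial\Phi(0)$ is nonsingular.*

*Each of them is also equivalent to each of* (M1), (M2), (M3).

**Proof.** Proposition 4.1 for $F$ shows that (b), (f), and (g) are equivalent to (M1). For $\widehat F$, together with Lemma 4.1, it gives the same for (c). For $\Phi$, it gives the same for (h), (i), and (j). Here we use that $\Phi$ is positively homogeneous, so that by scaling it is a Lipschitz homeomorphism near $0$ if and only if it is one of the whole space onto itself.

The remaining conditions lie on the cycle

$$
\text{(M1)}\Longrightarrow\text{(e)}\Longrightarrow\text{(d)}\Longrightarrow\text{(a)}\Longrightarrow\text{(M1)}.
$$

The first implication is Lemma 4.2 together with the first part of Proposition 3.2. The second is Lemma 4.3, the third is Lemma 4.4, and the fourth is the second part of Proposition 3.2. The final assertion follows from Proposition 3.1. □

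**Remark 4.1** The first paragraph of this proof uses neither local optimality nor a constraint qualification. Thus (b), (c), (f)–(j), and (M1)–(M3) are equivalent at *every* KKT point, and they imply (e) there. This partly answers the question about stationary points raised in Sun [21, Section 5]. Conditions (a) and (d) cannot be added to this list, as the example $f(x)=-x^2$, $g(x)\equiv1$ at $\bar x=0$ shows.

## 5. Conclusions

We have proved Sun's ten equivalences by comparing each condition with the nonsingularity of one ordered family of self-adjoint operators. The proof also yields finite tests for strong regularity at any KKT point of $(NLSDP)$: one may compare the signs of $|\beta|(|\beta|+1)/2+1$ determinants, or the inertias of two matrices. The structure of $\mathcal S^p_+$ entered through Proposition 2.1 and the two computations of $q$. It would be useful to know which other cones have a smallest and a largest limiting Jacobian joined by a rank one chain, since Proposition 3.1 needs nothing more.
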